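# Only Weighted Means Converge: The Dynamics of Robust Aggregation in Byzantine Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Byzantine collaborative learning, clients replace the mean of their gradients by a robust aggregate, such as the geometric median, so that training converges despite faults. We determine which memoryless, translation-equivariant aggregation rules make the model converge on all smooth, strongly convex losses. In dimension $d\ge3$, only weighted means do. Every rule that tolerates a single Byzantine client can moreover be made to follow an arbitrary smooth vector field in $d-1$ dimensions, with i.i.d. data and no faults. For the geometric median, the same happens with exact gradients on heterogeneous data, and every deterministic optimizer needs $2^{d-1}$ rounds to make the aggregate small. Consequently, no finite approximation ratio for the geometric median guarantees that training converges. On the positive side, the geometric median keeps training stable for condition number $\kappa$ and $t$ faults among $n$ clients whenever $t/(n-t)<2\sqrt\kappa/(\kappa+1)$. If $t$ divides $n$ and $d\ge n/t-1$, no rule has a better threshold.

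## 1 Introduction

In collaborative learning, $n$ clients train a common model by repeatedly aggregating their gradients. A single Byzantine client can control the mean [4], so robust rules are used instead. Examples are Krum, the trimmed mean, minimum diameter averaging (MDA) and the geometric median. Without a server, the clients must also agree on the aggregate.

Cambus, Melnyk, Milentijević and Schmid [1] give an agreement algorithm that approximates the geometric median of the non-faulty gradients. Their analysis covers one learning round, and they study the full training process experimentally. They ask how the approximation ratio relates to the outcome of training, and whether their median-based MDA variant converges under stronger Byzantine behavior. They also ask which other rules could handle extremely heterogeneous data.

The existing theory does not answer these questions. It shows that robust training reaches a region whose size depends on the heterogeneity [6, 8, 21, 22], and that it may settle at a wrong point [7, 9]. One could still expect a good rule to minimize some robust substitute for the loss, at least when the losses are strongly convex and nobody attacks. We show that this is false for every robust rule that is memoryless and translation-equivariant. We then identify a guarantee that survives, and show that the geometric median is optimal for it.

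### 1.1 Our contributions

Contributions (1) and (2) concern all aggregation rules, which need not be continuous or symmetric. Contributions (3) and (4) concern the geometric median.

1. **Only weighted means converge** (Theorem 4.2). For every other rule and every $d\ge3$, training fails to converge on some strongly convex instance without faults. The gradient noise can be arbitrarily small. For locally Lipschitz rules and for the geometric median, it can be zero.

2. **Robust rules have arbitrary dynamics** (Theorem 4.4). For every rule that tolerates one Byzantine client, there is a quadratic $Q$ with the following property. Every smooth vector field on a $(d-1)$-dimensional ball is, up to a constant factor, the expected update on some instance in which all clients have the same data distribution and the local loss $Q$.

3. **Training with the geometric median is intractable** (Theorems 4.5 and 4.6). Arbitrary dynamics occur with exact gradients. Finding a model with a small aggregate takes $2^{d-1}$ rounds, even at polynomial condition number and precision. Both results apply to every agreement algorithm with a finite approximation ratio. In particular, the convergence question of [1] has a negative answer (Corollary 4.7).

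4. **The geometric median has the optimal stability threshold** (Theorem 4.8). It keeps the model bounded under any heterogeneity and any attack if $t/(n-t)<2\sqrt\kappa/(\kappa+1)$. A lower bound for all rules matches this exactly when $t$ divides $n$ and $d\ge n/t-1$.

### 1.2 Organization

Section 2 introduces the learning process and the aggregation rules. Section 3 defines what it means for training to realize a vector field. Section 4 proves the results. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $x[j]$ for the $j$-th coordinate of $x$. Tuples of vectors carry the norm $\max_j\|v_j\|$. In the proofs, smooth means infinitely differentiable.

### 2.1 Distributed machine learning

**Definition 2.1 (Instance).** In a *$(\mu,L)$-instance*, client $i$ has a data distribution $\mathcal D_i$ and sample losses $q_i(\theta,\xi)$, $\theta\in\mathbb R^d$, with $0\prec\mu I\preceq\nabla^2q_i\preceq LI$. Its local loss is $Q_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}\,q_i(\theta,\xi)$. The *gradient noise* $\nabla q_i-\nabla Q_i$ has uniformly bounded variance. The instance is *exact* if the noise is zero. Its condition number is $\kappa=L/\mu$.

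In round $k$, each non-faulty client draws a fresh sample $\xi$ and reports $g^i_k=\nabla q_i(\theta_k,\xi)$. The model is updated by
$$\theta_{k+1}=\theta_k-\gamma_k\,A(g_k^1,\dots,g_k^n),$$
where $A$ is the aggregation rule. We always assume $\gamma_k>0$ and $\sum_k\gamma_k=\infty$.

### 2.2 Aggregation rules

**Definition 2.2 (Aggregation rule).** An *aggregation rule* is a Borel map $A:(\mathbb R^d)^n\to\mathbb R^d$ that is bounded on bounded sets and translation-equivariant:
$$A(v_1+c,\dots,v_n+c)=A(v_1,\dots,v_n)+c.$$
It is *robust* if it is bounded on every set on which all but one of its arguments are bounded.

Robustness asks only that one client cannot move the output arbitrarily far. The following are robust aggregation rules when they are set up to tolerate $t\ge1$ faults:

- the geometric median $\mathrm{Geo}(v)=\arg\min_y\sum_i\|y-v_i\|$, with ties broken by taking the midpoint;
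- the coordinate-wise median and the trimmed mean;
- Krum, Multi-Krum [4] and MDA [5];
- both hyperbox rules [1, 2];
- each of these rules preceded by nearest neighbor mixing [6].

**Definition 2.3 (Weighted mean).** A *weighted mean* is a rule $A(v)=c+\sum_iw_iv_i$ with fixed $c\in\mathbb R^d$, $w_i\ge0$ and $\sum_iw_i=1$.

With a weighted mean and no faults, training is stochastic gradient descent on the strongly convex function $\langle c,\cdot\rangle+\sum_iw_iQ_i$. It therefore converges almost surely if $\sum_k\gamma_k^2<\infty$ [15]. No weighted mean is robust.

### 2.3 Approximate agreement on the geometric median

In the decentralized setting of [1], up to $t$ clients are Byzantine. The clients start from a common model and run an agreement algorithm on their gradients in each learning round.

Let $S_{\rm geo}$ be the set of geometric medians of all subsets of $n-t$ broadcast vectors, and let $r_{\rm cov}$ be the radius of its smallest enclosing ball. An algorithm has *approximation ratio* $C$ if its outputs lie within $C\cdot r_{\rm cov}$ of the geometric median of the non-faulty vectors.

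## 3 Model

### 3.1 Realizing a vector field

Consider an instance without faults. Its *drift* is the expected aggregate
$$F(\theta)=\mathbb E\,A\bigl(\nabla q_1(\theta,\xi_1),\dots,\nabla q_n(\theta,\xi_n)\bigr).$$
Given a unit vector $a$, we put $E=a^\perp$ and write $\theta=x+za$ with $x\in E$ and $z\in\mathbb R$.

**Definition 3.1 (Realization).** Let $Y$ be a Lipschitz vector field on $E$. An instance *realizes $Y$ with error $\omega$* if the aggregate always lies within some fixed distance $D$ of the drift, and there are constants $0<\delta\le1\le K$ such that
$$\|F(\theta)+\delta Y(x)-Kza\|\le\tfrac K2|z|+\delta\omega\qquad\text{for all }\theta. \tag{1}$$
If $\omega=0$, it realizes $Y$ *exactly*.

In an exact realization, the hyperplane $E$ attracts the model, and the expected update direction on $E$ is precisely $\delta Y$. The next two lemmas translate this into statements about the iterates, using the standard ODE method [14]. Let $\varphi$ be the flow of $Y$, and let $\tau_k=\delta\sum_{j<k}\gamma_j$. By *small steps* we mean that $\sum_k\gamma_k^2$ is sufficiently small or, for exact instances, that $\sup_k\gamma_k$ is.

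**Lemma 3.2.** For all $Y$ and all $R,T,\varepsilon>0$ there is $\omega>0$ with the following property. Suppose that an instance realizes $Y$ with error $\omega$, that $z_0=0$, and that the steps are small. Then, with probability at least $1-\varepsilon$, we have $|z_k|\le\varepsilon$ for all $k$, and
$$\|x_l-\varphi_{\tau_l-\tau_k}(x_k)\|\le\varepsilon\quad\text{whenever }\|x_k\|\le R\text{ and }0\le\tau_l-\tau_k\le T.$$

*Proof.* Let $\omega\le1$ and $\nu=\delta\omega/K\le\omega$. The sums $\Xi_k=\sum_{j<k}\gamma_j\bigl(F(\theta_j)-A(g_j)\bigr)$ form a martingale, which is zero for exact instances. By Doob's inequality, $\sup_k\|\Xi_k\|\le\nu$ except with probability $D^2\nu^{-2}\sum_k\gamma_k^2$. Take the steps so small that this probability is at most $\varepsilon$ and $\gamma_kK\le\omega$. From now on assume $\sup_k\|\Xi_k\|\le\nu$.

The sequence $\tilde\theta_k=\theta_k-\Xi_k$ satisfies $\tilde\theta_{k+1}=\tilde\theta_k-\gamma_kF(\theta_k)$. By (1),
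$$|\tilde z_{k+1}|\le\bigl(1-\tfrac12\gamma_kK\bigr)|\tilde z_k|+\gamma_k\bigl(\tfrac32K\nu+\delta\omega\bigr).$$
Induction gives $|\tilde z_k|\le5\nu$, and thus $|z_k|\le6\nu$. The right-hand side of (1) is therefore at most $4\delta\omega$ at every iterate. Hence
$$\tilde x_{k+1}=\tilde x_k+\delta\gamma_k\bigl(Y(\tilde x_k)+e_k\bigr),\qquad\|e_k\|\le(4+\mathrm{Lip}\,Y)\,\omega.$$
This is an Euler scheme for $Y$ whose steps and perturbations are $O(\omega)$. The discrete Grönwall inequality gives $\|x_l-\varphi_{\tau_l-\tau_k}(x_k)\|\le C\omega$ in the stated range, where $C$ depends only on $Y$, $R$ and $T$. Choose $\omega\le\varepsilon/\max\{C,6\}$. ∎

**Lemma 3.3.** Let $\mathcal O$ be an asymptotically stable periodic orbit of $Y$, and let $\varepsilon>0$. There is $\omega>0$ with the following property. Suppose that an instance realizes $Y$ with error $\omega$, that $\theta_0\in\mathcal O$, and that the steps are small. Then, with probability at least $1-\varepsilon$, the model comes within $2\varepsilon$ of every point of $\mathcal O$ infinitely often. In particular, it does not converge if $4\varepsilon<\operatorname{diam}\mathcal O$.

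*Proof.* We may assume that the closed $\varepsilon$-neighborhood $U\subset E$ of $\mathcal O$ lies in the basin of $\mathcal O$. The compact set $U$ is attracted uniformly. So there is $T_0$ such that every flow line from $U$ passes within $\varepsilon/2$ of every point of $\mathcal O$ before time $T_0$, and stays within $\varepsilon/2$ of $\mathcal O$ afterwards.

Apply Lemma 3.2 with a ball containing $U$, with $T=T_0+1$, and with accuracy $\varepsilon/4$. Take the steps so small that $\delta\gamma_k\le1$ and that flow lines from $U$ move at most $\varepsilon/4$ during one step. Suppose that $x_k\in U$, and let $l$ be the first index with $\tau_l-\tau_k\ge T_0$. Then $x_k,\dots,x_l$ pass within $\varepsilon$ of every point of $\mathcal O$, and $x_l\in U$. The claim follows by induction, since $|z_k|\le\varepsilon/4$ throughout. ∎

### 3.2 Normalizations

**Rescaling.** Replace every loss $q(\theta,\xi)$ by $\lambda q((\theta-\theta')/\lambda,\xi)$. This preserves the condition number and the values of the gradients. A run on the new instance is an affine image of a run on the old one with steps $\gamma_k/\lambda$. So we may treat any given square-summable steps as small, or any bounded steps for exact instances. We may also place a given initial model wherever we like.

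**Regular maps.** We call a smooth map $\Phi:E\to E$ *$S$-regular* if $\|\Phi\|\le1$ and $\|D\Phi\|,\|D^2\Phi\|\le S$ everywhere. Fields of the form $Y=\Phi-\mathrm{id}$ are general enough for our purposes. To see this, let $X$ be any smooth vector field. Let $\chi:E\to[0,1]$ be a smooth radial cutoff that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge\frac34$. For small $c>0$, the map $\Phi(x)=\chi(x)(x+cX(x))$ is $S_0$-regular for an absolute constant $S_0$. On the ball of radius $\frac12$ we have $\Phi-\mathrm{id}=cX$.

## 4 Theoretical analysis

### 4.1 Construction of the losses

All our nonconvergence results use one construction. A steep quadratic term, common to all clients, holds the model near $E$. It also lets the gradient components in direction $a$ depend freely on $x$ without destroying convexity. A weighted mean does not turn these components into motion along $E$, but other rules do.

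For $p\in(\mathbb R^d)^N$ and $s\in\mathbb R^N$, we write $p+sa$ for the tuple $(p_j+s_ja)_j$.

**Lemma 4.1.** Let $1/M\le r\le1$, and suppose the following.

- The map $B:(\mathbb R^d)^N\to\mathbb R^d$ is translation-equivariant, and it is $M$-Lipschitz on the ball of radius $2r$ around $p$.
- The symmetric operator $G$ on $E$ has its eigenvalues in $[1/M,M]$.
- The functions $\psi_j:E\to\mathbb R$ are smooth, with $|\psi_j|\le r$ and $\|\nabla\psi_j\|,\|\nabla^2\psi_j\|\le M$.

Put $K=10M^3$, $\rho=1/(4M^2)$ and
$$f_j(\theta)=\langle p_j,\theta\rangle+\tfrac12\langle x,Gx\rangle+\tfrac K2z^2+\rho\sin(z/\rho)\,\psi_j(x).$$
Then, for all $\theta$,

1. $\frac1{2M}I\preceq\nabla^2f_j(\theta)\preceq18M^3I$;
2. $\|\nabla f_j(\theta)-Gx-Kza-p_j\|\le2r$;
3. $\bigl\|B(\nabla f_1(\theta),\dots,\nabla f_N(\theta))-Gx-B(p+\psi(x)a)-Kza\bigr\|\le\frac K2|z|$.

*Proof.* Consider the second derivative of the last term of $f_j$ in a direction $x'+z'a$. Its absolute value is at most
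$$\rho M\|x'\|^2+2M\|x'\||z'|+\frac{z'^2}\rho\le\frac{\|x'\|^2}{2M}+8M^3z'^2.$$
This gives the first claim.

Next, $\nabla f_j(\theta)=Gx+Kza+v_j(\theta)$, where
$$v_j(\theta)=p_j+\cos(z/\rho)\psi_j(x)\,a+\rho\sin(z/\rho)\nabla\psi_j(x).$$
We have $\|v_j(\theta)-p_j\|\le r+\rho M\le2r$, which is the second claim. Moreover,
$$\|v_j(\theta)-p_j-\psi_j(x)a\|\le|z|/\rho+M|z|\le5M^2|z|.$$
By equivariance, $B(\nabla f(\theta))=Gx+Kza+B(v(\theta))$. The Lipschitz bound now gives the third claim. ∎

By the second claim, the differences between the gradients are bounded on all of $\mathbb R^d$. The resulting instances thus satisfy the usual assumption of bounded heterogeneity. Rules are equivariant and locally bounded, so the constant $D$ of Definition 3.1 is finite as well, even after adding bounded noise.

To handle discontinuous rules, we use gradient noise. Fix a smooth symmetric density supported in the unit ball, and let $\zeta_1,\dots,\zeta_n$ be independent samples from it. Define
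$$A_\sigma(v)=\mathbb E\,A(v_1+\sigma\zeta_1,\dots,v_n+\sigma\zeta_n).$$
This is a smooth aggregation rule, and $A_\sigma\to A$ in $L^1_{\rm loc}$ as $\sigma\to0$. If client $i$ has the sample losses $f_i(\theta)+\sigma\langle\zeta_i,\theta\rangle$, then the drift is $A_\sigma(\nabla f_1,\dots,\nabla f_n)$.

### 4.2 Only weighted means converge

**Theorem 4.2.** Let $d\ge3$, and let $A$ be an aggregation rule that does not agree almost everywhere with a weighted mean. Fix an initial model, steps with $\sum_k\gamma_k^2<\infty$, and $\sigma_0,\varepsilon>0$. Then there is an instance without faults and with gradient noise of norm at most $\sigma_0$ on which, with probability at least $1-\varepsilon$, the model does not converge.

If $A$ is locally Lipschitz, or if $A=\mathrm{Geo}$ and $n\ge3$, then the instance can be exact, and the steps only need to be bounded.

*Proof.* Call a matrix *scalar* if it is a multiple of $I$. We distinguish two cases according to the partial Jacobians $\partial A_\sigma/\partial v_i$ for $\sigma\le\sigma_0$.

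**All Jacobians are scalar.** Suppose that $\partial A_\sigma/\partial v_i=w_i(v)I$ for all $i$, all $v$ and all $\sigma\le\sigma_0$. Then the $j$-th coordinate of $A_\sigma$ depends only on the $j$-th coordinates of the inputs. Taking $j=1$ shows that $w_i$ depends only on the first coordinates. Taking $j=2$ shows that it depends only on the second ones. So $w_i$ is constant.

The maps $c+\sum_iw_iv_i$ with real weights summing to $1$ form a finite-dimensional affine space, which is closed in $L^1_{\rm loc}$. Hence $A$ has this form almost everywhere. By assumption, some weight is negative. Choose $\lambda_i>0$ with $\sum_iw_i\lambda_i=0$, choose $c'\ne-c$, and set
$$q_i(\theta,\zeta_i)=\tfrac{\lambda_i}2\|\theta\|^2+\langle c'+\sigma_0\zeta_i,\theta\rangle.$$
Almost surely, the aggregate equals $c+c'+\sigma_0\sum_iw_i\zeta_i$ in every round. The accumulated noise converges, while $\sum_k\gamma_k=\infty$. Thus $\|\theta_k\|\to\infty$.

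**Some Jacobian is not scalar.** Let $B=A_\sigma$ have partial Jacobians $W_1,\dots,W_n$ at a point $p$, with $W_i$ not scalar. By equivariance, $\sum_jW_j=I$, and we may translate $p$ so that $B(p)=0$.

Some unit vector $a$ is not an eigenvector of $W_i$. Write $W_ia=\lambda a+b$ with $0\ne b\in E$. Put $s_i=1-\lambda$ and $s_j=-\lambda$ for $j\neq i$. Then $\sum_js_jW_ja=b$, and so
$$B(p+\eta sa)=\eta b+o(|\eta|)\qquad\text{as }\eta\to0. \tag{2}$$
Since $\dim E\ge2$, we can rescale $s$ and $b$ and choose an orthonormal basis of $E$ in which $b=e_1+e_2$.

**A stable cycle.** Let $G_0=\operatorname{diag}(1,2,1,\dots,1)$, and consider the field $Y(x)=-G_0x+u(x)b$. Replace the first two coordinates by
$$y=x[1]-x[2],\qquad w=-x[1]+2x[2].$$
Along the flow of $Y$ we have $\dot y=w$ and $\dot w=x[1]-4x[2]+u$. Choose $u$ smooth and compactly supported, with
$$u=-x[1]+4x[2]-y+(1-y^2-w^2)w\qquad\text{for }\|x\|\le4.$$
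In this ball, the flow is
$$\dot y=w,\qquad\dot w=-y+(1-y^2-w^2)w,$$
and the remaining coordinates decay exponentially. The circle $y^2+w^2=1$, with the remaining coordinates zero, is a periodic orbit $\mathcal O$ inside the ball of radius $3$. On it, the planar divergence is $-2w^2$, which has a negative integral. Hence $\mathcal O$ is asymptotically stable.

**Realizing the cycle.** We may assume $4\varepsilon<\operatorname{diam}\mathcal O$. Take $\omega$ from Lemma 3.3. Fix $r\le1$ such that $B$ is Lipschitz on the ball of radius $2r$ around $p$. Put $G=\delta G_0$ and $\psi_j=-\delta s_ju$. Since $u$ is bounded, (2) shows that for sufficiently small $\delta$ we have $|\psi_j|\le r$ and
$$\|Gx+B(p+\psi(x)a)+\delta Y(x)\|\le\delta\omega\qquad\text{for all }x.$$
Fix such a $\delta$ and apply Lemma 4.1 with a sufficiently large $M$. The sample losses $f_j+\sigma\langle\zeta_j,\cdot\rangle$ realize $Y$ with error $\omega$. Lemma 3.3 and rescaling prove the first statement.

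**Exact instances.** The second case used only that $B$ is Lipschitz near $p$ and differentiable at $p$, with a Jacobian that is not scalar. If $A$ itself has such a point, we take $B=A$ and omit the noise.

Suppose that a locally Lipschitz rule has no such point. By Rademacher's theorem, its Jacobians exist and are scalar almost everywhere. Then those of $A_\sigma$ are scalar everywhere, and the first case applies. By continuity, the affine formula for $A$ now holds at every input, so the noise can again be omitted.

For the geometric median, let the unit vectors $p_1,\dots,p_n$ form a regular $n$-gon around $0$. Their median is $0$, where the Hessian $H=\sum_j(I-p_jp_j^\top)$ of the objective is positive definite. By the implicit function theorem, $\mathrm{Geo}$ is smooth near $p$, with $W_1=H^{-1}(I-p_1p_1^\top)$. This matrix has rank $d-1$, so it is not scalar. ∎

### 4.3 Robust rules have arbitrary dynamics

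The previous proof steered the model along one direction $b$. We now show that robustness provides all directions at once.

**Lemma 4.3.** Let $h:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with $Dh(0)=I$. Then there is a unit vector $a$ such that the vectors $(Dh(y)a,1)$, $y\in\mathbb R^d$, span $\mathbb R^{d+1}$.

*Proof.* For $e\ne0$, the function $h_e=\langle e,h\rangle$ is bounded and not constant. Let $\Sigma(e)$ be the support of its Fourier transform as a tempered distribution. If $\Sigma(e)\subseteq\{0\}$, then $h_e$ would be a bounded polynomial and hence constant. So $\Sigma(e)$ contains a nonzero point.

Suppose that for every unit vector $a$ there is $e\ne0$ with $\partial_ah_e\equiv0$. Such an $e$ satisfies $\Sigma(e)\subseteq a^\perp$. For $l=0,\dots,d$, choose in turn

- a unit vector $a_l$ that is orthogonal to none of $\xi_0,\dots,\xi_{l-1}$,
- a vector $e_l\ne0$ with $\Sigma(e_l)\subseteq a_l^\perp$, and
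- a nonzero point $\xi_l\in\Sigma(e_l)$.

Then $\xi_l\notin\Sigma(e_j)$ for all $j>l$. However, the $d+1$ vectors $e_0,\dots,e_d$ are linearly dependent, so some $e_l$ is a combination of later ones. This gives $\Sigma(e_l)\subseteq\bigcup_{j>l}\Sigma(e_j)$, a contradiction.

Hence there is a unit vector $a$ such that $\partial_ah_e\equiv0$ only for $e=0$. If $(e,c)$ is orthogonal to all $(Dh(y)a,1)$, then $\partial_ah_e\equiv-c$. Boundedness forces $c=0$, and therefore $e=0$. ∎

**Theorem 4.4.** Let $A$ be a robust aggregation rule and $d\ge2$. Fix $b_1,\dots,b_n\in\mathbb R^d$ and $S,\sigma_0>0$. There are a hyperplane $E$, a strongly convex quadratic $Q$ and constants $\mu,L$ with the following property. For every $S$-regular map $\Phi:E\to E$, there is a $(\mu,L)$-instance without faults such that

1. the local losses are $Q_i=Q+\langle b_i,\cdot\rangle$;
2. the gradient noise has variance at most $\sigma_0^2$;
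3. the instance realizes $\Phi-\mathrm{id}$ exactly.

If all $b_i$ are zero, then all clients have the same sample losses and the same data distribution.

*Proof.* **Choice of the hyperplane.** Put $\sigma=\sigma_0/2$ and
$$h(y)=\sum_{i=1}^nA_\sigma(b_1,\dots,b_{i-1},\,b_i+y,\,b_{i+1},\dots,b_n).$$
The map $h$ is smooth. It is bounded by robustness, and $Dh(0)=I$ by equivariance. Lemma 4.3 yields $a$ and points $y_1,\dots,y_{d+1}$ such that the vectors $(Dh(y_j)a,1)$ form a basis of $\mathbb R^{d+1}$. Put $y_0=0$.

**The data distribution.** Each sample has a type $J\in\{0,\dots,d+1\}$. Every type $j\ge1$ has probability $\eta$, and type $0$ has the remaining probability. With independent types $J_1,\dots,J_n$, define
$$B(v_0,\dots,v_{d+1})=\mathbb E\,A_\sigma(b_1+v_{J_1},\dots,b_n+v_{J_n}).$$
This map is smooth and translation-equivariant. Let $p_j=y_j-B(y_0,\dots,y_{d+1})$, so that $B(p)=0$.

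Given that one client has type $j\ge1$, all other clients have type $0$ with probability $1-O(\eta)$. Therefore
$$\frac{\partial B}{\partial v_j}(p)=\frac{\partial B}{\partial v_j}(y_0,\dots,y_{d+1})=\eta\,Dh(y_j)+O(\eta^2)\qquad(j\ge1).$$
Put $s_0=0$ and consider the map
$$(s_1,\dots,s_{d+1})\mapsto\Bigl(B(p+sa),\ \eta\sum\nolimits_js_j\Bigr).$$
Its derivative at $0$ has the columns $\eta(Dh(y_j)a,1)+O(\eta^2)$, so it is invertible for small $\eta$. Fix such an $\eta$ that also satisfies $\eta\sum_{j\ge1}(\|y_j\|+4)^2\le\sigma^2$.

By the inverse function theorem, there are $\delta\in(0,1]$ and a smooth map $w\mapsto s(w)$, defined on a neighborhood of the ball $\|w\|\le\delta$ in $\mathbb R^d$, such that
$$B(p+s(w)a)=w,\qquad\sum\nolimits_js_j(w)=0,\qquad|s_j(w)|\le1.$$

**The losses.** Apply Lemma 4.1 with $r=1$, $G=\delta I$ and $\psi(x)=s(-\delta\Phi(x))$. One value of $M$ works for all $S$-regular maps $\Phi$. Give client $i$ the sample losses
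$$q_i\bigl(\theta,(J,\zeta)\bigr)=f_J(\theta)+\langle b_i+\sigma\zeta,\theta\rangle.$$
The drift is $B(\nabla f_0,\dots,\nabla f_{d+1})$. Moreover, $Gx+B(p+\psi(x)a)=-\delta(\Phi(x)-x)$. So the third claim of Lemma 4.1 is (1) with $\omega=0$.

Since $\mathbb E\,\psi_J=0$, the function
$$Q=\mathbb Ef_J=\langle\mathbb Ep_J,\theta\rangle+\tfrac\delta2\|x\|^2+\tfrac K2z^2$$
is a quadratic that does not depend on $\Phi$. Finally, $\|\nabla f_j-\nabla f_0\|\le\|y_j\|+4$, so the noise has variance at most $2\sigma^2\le\sigma_0^2$. ∎

By Section 3.2, the theorem covers every smooth vector field on a ball. The local losses stay the same while the vector field changes, so they do not constrain the dynamics inside this ball at all.

### 4.4 The geometric median

For the geometric median, the construction can be made explicit and free of noise, with polynomial constants. In this subsection, $d=m+1$ with $m\ge1$, $E=\mathbb R^m$ and $a=e_d$.

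**Theorem 4.5.** There is an absolute constant $c>0$ such that the following holds for all $S\ge1$. For every $S$-regular $\Phi$, there is an exact instance with $4m$ clients on which $\mathrm{Geo}$ realizes $\Phi-\mathrm{id}$ exactly, with $\delta=c/m$. The constants $1/\mu$, $L$ and $K$ depend only on $m$ and $S$, and they are polynomially bounded in both. The gradients of any two clients differ by at most $5$ everywhere. The average loss is $Q=\frac\delta2\|x\|^2+\frac K2z^2$.

*Proof.* Index the clients by $(j,\alpha,\alpha')\in[m]\times\{\pm1\}^2$, and put
$$p_{j,\alpha,\alpha'}=\alpha e_j+\alpha'\sqrt3\,a.$$
These points have norm $2$ and sum to zero.

**Lipschitz continuity near $p$.** Let $\Psi_v(y)=\frac1{4m}\sum_i\|y-v_i\|$. Then $\nabla\Psi_p(0)=0$. The Hessian of $\Psi_p$ at $0$ has the eigenvalue $\frac12(1-\frac1{4m})$ on $E$ and $\frac18$ on $a$. The third derivative of the norm is bounded by an absolute constant outside the unit ball. Hence there is an absolute $r_1\in(0,\frac12)$ such that $\nabla^2\Psi_v(y)\succeq\frac1{16}I$ whenever $\|y\|\le r_1$ and $\|v-p\|\le r_1$.

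In this range, $\nabla\Psi_v(y)$ is $1$-Lipschitz in $v$, because $w\mapsto w/\|w\|$ is $1$-Lipschitz outside the unit ball. Put $r=r_1/64$. If $\|v-p\|\le2r$, then the radial derivative of $\Psi_v$ on the sphere $\|y\|=r_1$ is at least $r_1/16-2r>0$. The minimizer therefore lies inside this sphere. By strong convexity, it is unique and $16$-Lipschitz in $v$.

**Steering the median.** For $y\in E$ with $\|y\|\le c/m$, define
$$H_{j,\alpha}(y)=\sqrt{\frac4{(1+\alpha m\,y[j])^2}-\|\alpha e_j-y\|^2}.$$
For a small absolute $c$, this function is smooth and satisfies $|H_{j,\alpha}-\sqrt3|\le r$. Its gradient is $O(m)$ and its Hessian is $O(m^2)$.

The point $\alpha e_j+\alpha'H_{j,\alpha}(y)a$ lies at distance $2/(1+\alpha m\,y[j])$ from $y$. In the sum of the unit vectors from $y$ to these $4m$ points, the components along $a$ cancel. What remains is
$$\sum_{j,\alpha}(1+\alpha m\,y[j])(\alpha e_j-y)=\sum_j\bigl(2m\,y[j]e_j-2y\bigr)=0.$$
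Hence the geometric median of these points is exactly $y$.

**The losses.** Apply Lemma 4.1 with $B=\mathrm{Geo}$, $G=\delta I$ and
$$\psi_{j,\alpha,\alpha'}(x)=\alpha'\bigl(H_{j,\alpha}(-\delta\Phi(x))-\sqrt3\bigr).$$
We can take $M=O(m+S^2)$. Since $\mathrm{Geo}(p+\psi(x)a)=-\delta\Phi(x)$, we obtain (1) with $\omega=0$. The gradients differ by at most $4+4r\le5$. The formula for $Q$ holds because both the $p_i$ and the $\psi_i$ sum to zero. ∎

The resulting oscillations are not small compared with the heterogeneity. Take $m=2$ and a field with a stable circular orbit of radius $\frac15$ through the origin. By Lemma 3.3 with small steps, the model returns infinitely often to any prescribed neighborhood of the minimizer of $Q$. In between, it moves to points where $\|\nabla Q\|\ge c/6$. This is a constant fraction of the largest difference between two clients' gradients.

One might hope that momentum, averaging or adaptive steps find a point where the aggregate vanishes. Such a point exists in these instances by Brouwer's theorem, but it is hard to find. We use the following form of the lower bound of Hirsch, Papadimitriou and Vavasis [13]. It is obtained from their bound $(\Omega(1/\eta))^{m-2}$ by fixing the accuracy $\eta$ to a small constant.

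> There are absolute constants $\Lambda,\eta>0$ such that, for all $m\ge3$, the following task takes at least $4^m$ evaluations for every deterministic algorithm. Given $g:[0,1]^m\to[0,1]^m$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, find $u$ with $\|g(u)-u\|_\infty\le\eta$.

An *optimizer* adaptively chooses one model per round and learns the values and gradients of all local losses at that model.

**Theorem 4.6.** There is an absolute constant $c'>0$ such that the following holds for $m=d-1\ge3$. Consider exact instances with $4m$ clients, with $1/\mu,L\le\mathrm{poly}(m)$, and with gradients that differ by at most $5$. In the worst case, every deterministic optimizer needs at least $2^m$ rounds to find $\theta$ with
$$\|\mathrm{Geo}(\nabla Q_1(\theta),\dots,\nabla Q_{4m}(\theta))\|\le c'm^{-3/2}.$$

*Proof.* Let $g$ be as above, let $P$ be the projection onto the cube, and put $\ell=\eta/(2\Lambda)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)\equiv1$. Define
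$$\tilde g(u)=\sum_{w\in\mathbb Z^m}g(P(\ell w))\prod_{j=1}^m\chi\bigl(u[j]/\ell-w[j]\bigr).$$
The map $\tilde g$ takes values in the cube, and $\|\tilde g(u)-g(Pu)\|_\infty\le\eta/2$. Its value and derivative at a point are determined by at most $2^m$ evaluations of $g$.

Every first or second partial derivative of a coordinate of $\tilde g$ is $O(1)$, because the factors that are not differentiated sum to $1$. Hence $\Phi(x)=\tilde g(\sqrt m\,x)/\sqrt m$ is $O(m^2)$-regular. Apply Theorem 4.5 to it. One round on the resulting instance can be simulated with at most $2^m$ evaluations of $g$.

Suppose that the optimizer returns $\theta$ with $\|F(\theta)\|\le\varepsilon:=c'm^{-3/2}$. The component of (1) along $a$ gives $\frac K2|z|\le\varepsilon$. The component in $E$ then gives $\delta\|\Phi(x)-x\|\le2\varepsilon$. With $c'=c\eta/4$, the point $u=\sqrt m\,x$ satisfies $\|\tilde g(u)-u\|_\infty\le\eta/2$.

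The projection $P$ fixes $\tilde g(u)$ and is nonexpansive in $\|\cdot\|_\infty$. Hence $\|\tilde g(u)-Pu\|_\infty\le\eta/2$, and so $\|g(Pu)-Pu\|_\infty\le\eta$. For some $g$, the optimizer therefore needs at least $4^m/2^m$ rounds. ∎

With the mean in place of the median, plain gradient descent solves the same task in polynomially many rounds.

**Corollary 4.7.** Let $d\ge3$ and $n-t\ge3$. Consider decentralized training with any agreement algorithm that has a finite approximation ratio for the geometric median, or with the minimum diameter algorithm of [1]. For every initial model and all bounded steps, there is an exact instance on which training does not converge when $t$ clients crash. If $n-t=4(d-1)$, then Theorems 4.5 and 4.6 also hold for the agreed aggregate.

*Proof.* Let the faulty clients send nothing. As in [1, Theorem 4.3], the set $S_{\rm geo}$ is then a single point and $r_{\rm cov}=0$. A finite ratio forces every non-faulty client to output exactly the geometric median of the $n-t$ non-faulty gradients. The minimum diameter algorithm does the same, because it has only one subset to choose from. All non-faulty models thus remain equal and follow training with $\mathrm{Geo}$ on $n-t$ clients. Apply Theorems 4.2, 4.5 and 4.6. ∎

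### 4.5 The optimal stability threshold

A robust rule cannot make the model settle in general. It can still keep the model near the minimizers of the clients, and find a common minimizer if there is one. For this guarantee the geometric median is optimal. We consider the centralized setting, which also describes decentralized training with exact agreement on the reported vectors.

**Theorem 4.8.** Let $1\le t<n/2$, and put $\beta=t/(n-t)$ and $\beta^*=2\sqrt\kappa/(\kappa+1)$.

1. Suppose that $\beta<\beta^*$ and $\gamma_k\le2/(L+\mu)$. If the minimizers of all non-faulty sample losses lie within distance $R$ of a point $\theta^\circ$, then training with $\mathrm{Geo}$ satisfies, under every Byzantine behavior,
$$\limsup_{k\to\infty}\|\theta_k-\theta^\circ\|\le\frac{2LR}{(L+\mu)\sqrt{1-\beta^2}-(L-\mu)}.$$

2. Let $N=\lceil n/t\rceil$, $d\ge N-1$ and $\beta':=1/(N-1)\ge\beta^*$. For every aggregation rule, there are an exact quadratic $(\mu,L)$-instance with common minimizer $0$, an arbitrarily distant initial model and an attack under which the model never moves. If $\beta'>\beta^*$ and the rule is positively homogeneous, then they can be chosen so that $\|\theta_k\|\to\infty$.

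If $t$ divides $n$, then $\beta'=\beta$, and the two bounds match.

*Proof.* Put $L_\pm=(L\pm\mu)/2$. Note that $\sqrt{1-\beta^{*2}}=L_-/L_+$.

**Upper bound.** We use Minsker's bound [12]: if $n-t$ inputs lie within $\rho$ of a point $o$, then the geometric median $y$ lies within $\rho/\sqrt{1-\beta^2}$ of $o$. Indeed, suppose that $\|y-o\|>\rho$. The derivative of the objective at $y$ towards $o$ is nonnegative, and it is at most $t-(n-t)\sqrt{1-\rho^2/\|y-o\|^2}$.

For every sample loss $q$, the map $\theta\mapsto\nabla q(\theta)-L_+\theta$ is $L_-$-Lipschitz. Put $D_k=\|\theta_k-\theta^\circ\|$. Comparing $\theta_k$ with the minimizer of $q$ shows that every non-faulty gradient lies within $L_-D_k+LR$ of $L_+(\theta_k-\theta^\circ)$. Therefore
$$D_{k+1}\le(1-\gamma_kL_+)D_k+\gamma_k\frac{L_-D_k+LR}{\sqrt{1-\beta^2}}.$$
The assumption $\beta<\beta^*$ means $L_-<L_+\sqrt{1-\beta^2}$, so this recursion contracts. Its fixed point is the claimed bound, and $\sum_k\gamma_k=\infty$ completes the argument.

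**Lower bound.** Let the unit vectors $u_1,\dots,u_N$ form a regular simplex, so that $\sum_lu_l=0$ and $\langle u_l,u_j\rangle=-\beta'$ for $l\ne j$. Split the clients into $N$ groups of size at most $t$. Fix any $\ell>0$, and let $y$ be the output of the rule when each group $l$ reports $\ell u_l$.

Some index $j$ satisfies $\langle y,u_j\rangle\ge0$. Declare group $j$ Byzantine, and put $o=-(\ell/\beta')u_j$. Then
$$\|o-y\|\ge\ell/\beta',\qquad\|\ell u_l-o\|=(\ell/\beta')\sqrt{1-\beta'^2}\quad(l\ne j).$$
For $\lambda\ge0$, let $\theta_0=(o-y)/(L_++\lambda)$ and $g_l=\ell u_l-y-\lambda\theta_0$. For $l\ne j$ we get
$$\|g_l-L_+\theta_0\|=\|\ell u_l-o\|\le(L_++\lambda)\sqrt{1-\beta'^2}\,\|\theta_0\|\le L_-\|\theta_0\|.$$
The last step holds for $\lambda=0$, and for small $\lambda>0$ if $\beta'>\beta^*$.

Hence $g_l=H_l\theta_0$ for a matrix $H_l=L_+I+\lambda_lO_l$, where $0\le\lambda_l\le L_-$ and $O_l$ is a reflection or the identity. The matrix $H_l$ is symmetric, with eigenvalues in $[\mu,L]$. Give each group $l\ne j$ the loss $\frac12\langle\theta,H_l\theta\rangle$, and let group $j$ report $g_j$. By equivariance, the aggregate at $\theta_0$ is $-\lambda\theta_0$.

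For $\lambda=0$, the model stays at $\theta_0$ forever, and $\|\theta_0\|\ge\ell/(\beta'L_+)$ is as large as we like. For $\lambda>0$ and a positively homogeneous rule, let group $j$ scale its report with the model. Then $\theta_{k+1}=(1+\gamma_k\lambda)\theta_k$, which diverges. ∎

## 5 Related work

**Guarantees for robust training.** Blanchard et al. [4] show that linear rules cannot tolerate one Byzantine client. Theorem 4.2 is a counterpart: only weighted means always converge. The geometric median was used for robust training by Chen, Su and Xu [23] and by Pillutla et al. [24]. For heterogeneous data, Karimireddy et al. [8] and Allouah et al. [6] bound the final error in terms of the heterogeneity. Recent work accelerates and unifies these analyses [21, 22]. Our results are consistent with these bounds, and they describe what can happen inside the region that the bounds leave open.

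**Failures of robust and federated training.** Chen et al. [9] and Karimireddy et al. [7] show that median-type rules can miss the optimum because of heterogeneity or skewed noise. Theorem 4.4 also exploits the bias caused by skewed noise, and it lets this bias vary with the model. Hoang [11] studies how poisoners can manipulate training with the geometric median in high dimension.

The work closest to ours is that of Charles and Rush [10]. They observe that federated averaging with several local steps need not follow a gradient field, and they exhibit periodic behavior on nonconvex losses. In our setting the losses are strongly convex, there are no local steps, and the cause is the aggregation rule. We know of no earlier characterization of the convergent rules, and of no earlier universality theorem for robust aggregation.

**Arbitrary dynamics in other fields.** Theorem 4.4 is analogous to the Sonnenschein–Mantel–Debreu theorem on aggregate excess demand [16]. The idea of placing an arbitrary vector field on an attracting hypersurface goes back to Smale's work on competing species [17]. Andrade et al. [18] prove a related universality result for learning in games. The choice of $u$ in Theorem 4.2 is the standard technique of feedback linearization.

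**Byzantine agreement and resilience.** The approximation ratio was introduced by Cambus and Melnyk [2] for the mean and transferred to the geometric median in [1]. Cambus et al. [3] study validity conditions based on the minimum enclosing ball of the non-faulty vectors. The upper bound in Theorem 4.8 is a direct application of Minsker's lemma [12], which applies to every enclosing ball. The lower bound adapts the simplex configuration known from multidimensional agreement [20]. For comparison, the gradient filter analyzed by Liu, Gupta and Vaidya [19] tolerates a fraction of faults of order $1/\kappa$, under the weaker assumption that only averages of the losses are strongly convex.

## 6 Conclusion

Among memoryless, translation-equivariant aggregation rules, robustness and convergence of the model are incompatible in dimension at least three. Better agreement algorithms for the geometric median cannot change this, because the obstruction is already present for the exact median. What the geometric median does provide is stability, up to the optimal threshold.

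Our constructions are worst-case instances with a large condition number, and we do not claim that they explain particular experiments. The constants in Theorems 4.2 and 4.4 depend on the rule. These two theorems also do not cover methods with memory, such as client momentum, or rules that treat the origin specially, such as norm clipping. A robust method that always converges must therefore use memory or give up translation equivariance. It remains open to find the smallest condition number at which the geometric median can cycle, and to close the gap in Theorem 4.8 when $t$ does not divide $n$.
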